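# The memory needed for consensus and polarization under collaborative filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellina et al. found that users exposed to a collaborative filter end in disorder, consensus or polarization, depending on a similarity bias $\alpha$ and a popularity bias $\beta$. Their algorithm never forgets a click. We prove lower bounds on the memory that this picture requires when the number $M$ of items is large. Suppose that only the last $T=\kappa\ln M$ time units count and that the population is large enough. For $0<\alpha\le1$ and $\kappa<\alpha/4$, every initial state turns into disorder, however large $\beta$ is. The constant is optimal: for $\beta>1$ and $\kappa>\alpha/4$, an initial consensus lasts for a time exponential in the number of users. For an infinite population with $0<\alpha\le2$ and $\beta>1$, the exact threshold for the survival of consensus is $\kappa_c=\min\{\alpha/4,\ \beta/2-\alpha/4,\ 1-\alpha/2\}$. Finally, if a fixed population remembers its last $W$ clicks per user, with $2\le W=o(\ln M)$ and $\beta>1$, the boundary between consensus and polarization moves from $\alpha=1$ to $\alpha=\beta-1$.

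## I. Introduction

Online platforms choose what to show from a record of what users did before. The resulting feedback may confine people to filter bubbles [1], and it has been modeled by coupling voters to their own past [2, 3]. Bellina, Castellano, Pineau, Iannelli and De Marzo [4] took the step to a realistic algorithm, user–user collaborative filtering [5]. Through a stability analysis and simulations they found disorder for $\beta<1$, consensus for $\beta>1>\alpha$, and polarization for $\alpha,\beta>1$.

That analysis assumes that old clicks count as much as new ones, and Ref. [4] asks what happens when only a finite time window is used. The closest work we know on finite memory concerns networks of two-color Pólya urns [6] and related opinion models [7]. It does not treat collaborative filtering over a large catalog.

In this paper we show that the phase diagram of Ref. [4] cannot be extended to short memories. For $0<\alpha<2$ and large populations, order requires a window that grows like $\ln M$. For the survival of consensus we determine the sharp constant, which is not monotone in $\alpha$. We also examine a second way of forgetting, in which the number of remembered clicks is fixed. In a population of fixed size it changes the diagram as well, and a strong popularity bias then removes polarization.

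## II. Definition of the model

There are $N$ users and $M$ items. Each user clicks at the rings of an independent Poisson clock of rate one, the continuous-time version of the updates in Ref. [4]. Let $c_{ui}(t)$ be the number of clicks of $u$ on $i$ during $(t-T,t]$, and let $k_u=\sum_i c_{ui}$. The ratings are $r_{ui}=r_0+c_{ui}$, with the baseline $r_0=1/(M-1)$ of Ref. [4]. Let $s_{uv}$ be the cosine similarity of the vectors $r_u$ and $r_v$. A click of $u$ falls on $i$ with probability

$$
\rho_{ui}=\sum_v P_{uv}\phi_{vi},\qquad P_{uv}=\frac{s_{uv}^\alpha}{NZ_u},\qquad Z_u=\frac1N\sum_v s_{uv}^\alpha,\qquad \phi_{vi}=\frac{r_{vi}^\beta}{\sum_j r_{vj}^\beta}. \tag{1}
$$

We read this as two draws: $u$ picks an *adviser* $v$ with probability $P_{uv}$, and then an item from $\phi_v$. The *weight* of a class of advisers is its contribution to $Z_u$.

A user *holds* $i$ if $c_{ui}\ge1$. It is *idle* if it holds nothing, and *active* otherwise. We use two special initial conditions.

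- **Cold start:** all windows are empty.
- **Consensus start:** the clocks also run at negative times, when every click falls on item 1. We call the other items *foreign*, and a user *pure* if it holds item 1 and nothing else.

The distance from disorder is

$$
D(t)=\frac1{2N}\sum_{u,i}\left|\rho_{ui}(t)-\frac1M\right|.
$$

Throughout, $\alpha,\kappa>0$ and $\beta\ge0$ are fixed and finite, and $M$ is large. The positive constants $a,\varepsilon,C$ depend only on the fixed parameters and may change from line to line. We write $A\lesssim B$ for $A\le(\ln M)^CB$, and $A\asymp B$ if also $B\lesssim A$. A quantity is *polynomially small* if it is at most $M^{-a}$, and *negligible* if it decays faster than every power of $M$.

A property holds *persistently* if there is $C$ such that, for all large $M$ and all $N\ge M^C$, it holds at all times $0\le t\le e^{N/M^C}$ with probability at least $1-e^{-N/M^C}$.

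## III. Behavior for a large number of items

Put $K=\ln^2M$. Call a user *light* if $1\le k_u\le K$ and *heavy* if $k_u>K$. For $T=O(\ln M)$, being heavy has negligible probability. A light user has $1\le\|r_u\|_2\le K+2$, and

$$
r_u\cdot r_v=c_u\cdot c_v+r_0(k_u+k_v+Mr_0).
$$

It follows that

$$
s_{uv}\asymp\begin{cases}1&\text{both idle, or both light with a common item},\\ M^{-1/2}&\text{one idle and one light},\\ M^{-1}&\text{both light with no common item}.\end{cases} \tag{2}
$$

An idle user has similarity at least $M^{-1/2}$ with everybody, and its $\phi_v$ is uniform. For every $\beta$, we have $\phi_{vi}\le1/M$ when $v$ does not hold $i$. For $\beta>1$ and light $v$,

$$
\phi_{vi}\asymp1\ \text{ if $v$ holds $i$},\qquad \phi_{vi}\asymp M^{-\beta}\ \text{ otherwise}. \tag{3}
$$

Two scales govern the dynamics:

$$
f=e^{-T},\qquad w=fM^{-\alpha/2}.
$$

The first is the probability of being idle. The second is, up to logarithms, the weight of idle advisers for a light user.

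The following heuristic anticipates the results. Users leave a consensus at rate $f$, when their window empties. They then follow idle advisers and click at random until they return by one of three routes.

- They consult a consensus user with whom they share no item, with probability about $M^{-\alpha}/w$ per click.
- They share an item that a consensus user tried by chance, with probability about $M^{-\beta}/w$.
- They share an item with somebody who has just returned, with probability about $f/(Mw)$.

For $T=\kappa\ln M$, at least one route beats the loss rate $f$ when $\kappa$ exceeds

$$
\kappa_c=\min\left\{\frac\alpha4,\ \frac\beta2-\frac\alpha4,\ 1-\frac\alpha2\right\}. \tag{4}
$$

## IV. Memory thresholds and associated transitions

### A. Short memory leads to disorder

**Theorem 1.** *Let $0<\alpha<2$, $\beta\ge0$ and $1\le T\le\kappa\ln M$.*

*(a) Suppose $\kappa<\min\{\alpha/4,\ 1/2-\alpha/4\}$. For large $M$, for $N\ge N_0(M)$ and for every initial history, $\mathbb E D(t)\le M^{-a}$ at all times $t\ge2M^\kappa\ln^3M$.*

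*(b) Suppose $\kappa<\min\{\alpha/2,\ 1-\alpha/2\}$. From the cold start, $D(t)\le M^{-a}$ persistently.*

Part (a) applies in particular to the stationary state, and it covers the standard algorithm $\alpha=\beta=1$. By part (b), for $1<\alpha<2$ the cold start does not lead to polarization for an exponentially long time if $\kappa<1-\alpha/2$. The proof is in Appendix B.

### B. The transition to a long-lived consensus

**Theorem 2.** *Let $0<\alpha\le4/3$, $\beta>\max\{1,\alpha\}$ and $T=\kappa\ln M$ with $\kappa>\alpha/4$. From the consensus start, a fraction at least $1-M^{-a}$ of the users is pure, persistently.*

For $0<\alpha\le1$ and $\beta>1$, Theorems 1(a) and 2 have the same threshold. As $\kappa$ crosses $\alpha/4$, the lifetime of a consensus jumps from a value bounded independently of $N$ to one exponential in $N$. For $\alpha/4<\kappa<\alpha/2$ the system is bistable, since disorder is persistent too. The proof is in Appendix C.

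### C. The threshold in an infinite population

For larger $\alpha$ the other two routes matter. Let $x(t)$ be the limit as $N\to\infty$, from the consensus start, of the probability that a click at time $t$ falls on item 1. Appendix A shows that this limit exists.

**Theorem 3.** *Let $0<\alpha\le2$, $\beta>1$ and $T=\kappa\ln M$.*

*(a) If $\kappa<\kappa_c$, then $x(\tau M^\kappa)\to e^{-\tau}$ as $M\to\infty$, for every $\tau\ge0$.*

*(b) If $\kappa>\kappa_c$, then for large $M$ we have $x(t)\ge1-M^{-a}$ at all times.*

For $\beta\ge4/3$, the threshold rises to $1/3$ at $\alpha=4/3$ and falls to zero at $\alpha=2$. On the falling branch, consensus is maintained by an epidemic in which returning users bring back others. The proof is in Appendix D.

## V. Remembering a fixed number of clicks

Idle users drive the effects above. They can be eliminated by letting $c_{ui}$ count the last $W$ clicks of $u$. With one uniformly chosen user clicking at each step, Eq. (1) then defines a finite irreducible Markov chain.

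**Theorem 4.** *Fix $N\ge2$, $\alpha>0$ and $\beta>1$, and let $M\to\infty$ with $2\le W=o(\ln M)$. In the stationary state, with probability tending to one, each user holds exactly one item. These items are all equal if $\beta>1+\alpha$, and pairwise different if $\beta<1+\alpha$.*

Thus polarization occurs at arbitrarily small $\alpha$, and consensus at arbitrarily large $\alpha$. The reason is that new items appear at rate $M^{1-\beta}$, while users copy from other groups at rate $M^{-\alpha}$. The proof is in Appendix E.

## VI. Conclusions

The assumption of infinite memory in Ref. [4] cannot be replaced by a memory that is short compared with $\ln M$. With a time window, $0<\alpha<2$ and a large enough population:

- **Disorder** is reached from every initial state, for every $\beta$, when $\kappa<\min\{\alpha/4,\ 1/2-\alpha/4\}$.
- **Consensus** has the sharp survival threshold (4) for $\beta>1$ and $N=\infty$. For $\alpha\le1$ the threshold is sharp at finite $N$ as well.
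- **Polarization** is not reached from the cold start for an exponentially long time when $\alpha>1$ and $\kappa<1-\alpha/2$.

We have not shown that the last bound is sharp, and we have not treated time windows with $\alpha>2$. It also remains open which phase carries the stationary law in the bistable range. All the statements are asymptotic in $M$ and use the baseline $r_0=1/(M-1)$.

## Appendix A: Concentration and the infinite population

We use Chernoff's bound in this form: a binomial or Poisson variable with mean at most $4y/5$ exceeds $y$ with probability at most $e^{-\varepsilon y}$. A counting process whose intensity is bounded up to a stopping time is dominated, up to that time, by a Poisson process with that bound as its rate. By a union bound, a property is persistent if its first failure falls in any given unit interval with probability at most $CM e^{-N/M^C}$.

A user is idle throughout a unit interval with probability at least $f/e$. From the consensus start, it is idle at some point of the interval with probability at most $ef$. The clocks are independent, so the binomial tail bounds give the following persistent properties. The idle fraction is at least $f/4$, and from the consensus start it is at most $4f$. The heavy fraction is below any fixed power of $1/M$.

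For a law $\mu$ on count vectors, define

$$
V(c,\mu)=\int s(c,c')^\alpha\phi(c')\,\mu(dc'),\qquad \rho(c,\mu)=\frac{V(c,\mu)}{\|V(c,\mu)\|_1}.
$$

The *mean-field user* clicks according to $\rho(c(t),\mu_t)$, where $\mu_t$ is the law of its own $c(t)$. Call a law of the initial window *admissible* if at all $t\ge0$ the user is idle with probability at least $f/4$ and heavy with probability at most $M^{-3}$. This condition involves click times only.

**Lemma 1.** *Let the initial windows be independent, possibly deterministic, with an admissible average law. The mean-field user with this initial law exists and is unique. The $N$ users can be coupled to independent mean-field copies $\bar c_u$, started from the same windows, so that*

$$
\frac1N\sum_u\mathbb E\|\rho_u(t)-\rho(\bar c_u(t),\mu_t)\|_1\le \frac{C(M,T,t)}{\sqrt N}.
$$

*Proof.* We follow the usual coupling proof of propagation of chaos [8]. Admissibility gives $\|V(c,\mu_t)\|_1\ge w/4$. Hence, for any $\mu'$,

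$$
\|\rho(c,\mu_t)-\rho(c,\mu')\|_1\le\frac8w\|V(c,\mu_t)-V(c,\mu')\|_1\le\frac8w\|\mu_t-\mu'\|_1 .
$$

Picard iteration gives existence and uniqueness. Give each user and its copy the same clock, and couple their clicks maximally. Let $e(t)$ be the expected fraction of pairs that have differed by time $t$.

By independence, replacing $\mu_t$ with the empirical law of the copies changes $V(\bar c_u,\cdot)$ by at most $3\sqrt{M/N}$ in mean $\ell^1$ norm. Passing to the true users adds at most $2e(t)$. So both $e'(t)$ and the quantity in the lemma are at most $2e+(8/w)(2e+3\sqrt{M/N})$. Gronwall's inequality finishes the proof. ∎

## Appendix B: The disordered phase

Suppose that the idle fraction is at least $f/4$ and the heavy fraction is at most $M^{-3}$. Let $n_i$ be the fraction of users who are light and hold $i$, so that $\sum_in_i\le K$. Let $A(c)$ be the probability that a user with counts $c$ picks an active adviser. It bounds the total variation distance between that user's recommendation and the uniform law. If $c$ is not heavy, Eq. (2) gives

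$$
A(c)\lesssim\frac1w\Big(M^{-\alpha}+\sum_{i:\,c_i>0}n_i\Big). \tag{B1}
$$

This holds for the mean-field user too. Put $\delta=(M^{-\alpha}+M^{-1})/w$.

### 1. Proof of Theorem 1(a)

Let $\Delta=M^\kappa\ln^3M$, and condition on the windows at time $t-\Delta\ge T$. Their click times are independent Poisson processes, whatever the initial history. Their empirical law is therefore admissible with probability tending to one as $N\to\infty$, uniformly in $t$. For the idle probability this follows from the Glivenko–Cantelli theorem applied to the last click time, and for the heavy probability from the law of large numbers. By Lemma 1 it suffices to study a mean-field user on $[0,\Delta]$ with an admissible initial law. The $n_i$ are then deterministic.

Attach an independent uniform item to every ring, including those in the initial window. Let the user click on this item whenever its adviser is idle. Let $\tilde c$ be the counts formed from the attached items. Equation (B1) gives $\mathbb EA(\tilde c)\lesssim\delta$ at every time.

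The user is idle at some time in $[0,\Delta]$, except with the negligible probability $(1-f)^{\lfloor\Delta/T\rfloor}$. From the first such time, $c=\tilde c$ until an active adviser is picked. That happens before $\Delta$ with probability at most $\int_0^\Delta\mathbb EA(\tilde c(t'))\,dt'$. Consequently

$$
\mathbb EA(c(\Delta))\lesssim\Delta\delta\lesssim M^{2\kappa+\alpha/2-\min\{\alpha,1\}},
$$

which is polynomially small. ∎

### 2. Proof of Theorem 1(b)

Now $\delta$ is polynomially small and $w\ge1/M$. Stop when one of the two conditions above on the idle and heavy fractions fails, or when the windows contain more than $5TN/M$ clicks on some item. Until then $n_i\lesssim1/M$, so $D\lesssim\delta$ by Eq. (B1).

A light adviser $v$ is consulted at total rate $\sum_uP_{uv}\lesssim\delta$. Indeed, idle users contribute $\lesssim M^{-\alpha/2}\le\delta$, and active users contribute at most $4(Nw)^{-1}\sum_{u\text{ active}}s_{uv}^\alpha\lesssim\delta$. Heavy advisers together are consulted at rate at most $4NM^{-3}/w$.

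An adviser who does not hold $i$ suggests it with probability at most $1/M$. So the total rate of clicks on $i$ is at most

$$
\frac NM+Nn_i\delta(\ln M)^C+\frac{4N}{M^2}\le\frac{2N}M .
$$

The windows seen during a unit interval cover a time $T+1\le2T$. Chernoff's bound and Appendix A give persistence. ∎

## Appendix C: The lifetime of consensus

We prove Theorem 2. Call a user a *member* if it holds item 1, and an *outsider* otherwise. Put

$$
z=w+M^{-\alpha},\qquad \psi=fzM^\alpha+M^{1-\beta}=M^{\alpha/2-2\kappa}+M^{-\kappa}+M^{1-\beta}.
$$

Both $\psi$ and $\psi/(Mz)$ are polynomially small. For the second we use $\kappa>\alpha/4\ge\alpha-1$, $\alpha<2$ and $\beta>\alpha$. For small enough $\eta>0$, therefore,

$$
\theta:=\psi M^{3\eta-1}\le M^{-2\eta}\min\{z,M^{-1}\}.
$$

Call a user *simple* if $T/2\le k_u\le K$ and exactly one click in its window is foreign. Stop at the first failure of one of the following conditions.

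1. For each foreign $j$, the windows contain at most $T\theta N$ clicks on $j$.
2. For each foreign $j$, at most $\theta M^{-\eta}N$ holders of $j$ are not simple.
3. There are at most $\psi M^\eta N$ outsiders.
4. The idle fraction lies in $[f/4,4f]$, and the heavy fraction is at most $\theta z/M$.

Under these conditions the fraction of users who are not pure is $\lesssim M^{-2\eta}$, so it suffices to prove that they are persistent. Condition 4 was handled in Appendix A.

### 1. Rates before the stopping time

By Eq. (2), $Z_u\gtrsim1$ for light members, $Z_u\asymp z$ for light outsiders, and $Z_u\asymp zM^{\alpha/2}$ for idle users. Two pure users have similarity at least $1/2$, so $Z_u\ge\varepsilon$ for pure users.

It follows that a light member makes a foreign click with probability at most some $p\lesssim M^{-2\eta}$. An outsider who is not heavy clicks on item 1 with probability at least some $\lambda\gtrsim M^{-\alpha}/z$. We take $\lambda\le1/2$.

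Fix a foreign item $j$. A light member clicks on $j$ through a holder of $j$ with probability $\lesssim\theta$. It does so through other advisers with probability $\lesssim w/M+M^{-\beta}\lesssim\theta M^{-3\eta}$. For a light pure user we can remove the logarithms from the first bound, because simple holders have $\phi_{vj}\le CT^{-\beta}$:

$$
\rho_{uj}\le C\theta(T^{1-\beta}+M^{-\eta})=o(\theta). \tag{C1}
$$

We claim that

$$
\frac1N\sum_{u\text{ not (light and pure)}}\rho_{uj}\lesssim\theta M^{-2\eta}. \tag{C2}
$$

Heavy users and the remaining light members obey this bound because there are few of them. For the other outsiders, advisers not holding $j$ contribute at most $\psi M^{\eta-1}=\theta M^{-2\eta}$, and heavy advisers contribute $\lesssim\theta/M$. Finally, there are at most $T\theta N$ light holders of $j$, and these outsiders consult each of them at total rate

$$
\lesssim f+\frac{\psi M^{\eta}M^{-\alpha}+\theta}{z}\lesssim M^{-2\eta}.
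$$

The three terms come from idle users, outsiders sharing no item with the holder, and outsiders sharing an item. This proves Eq. (C2).

### 2. Persistence of the conditions

**Condition 1** follows from Chernoff's bound, since by Eqs. (C1) and (C2) the total rate of clicks on $j$ is $o(\theta N)$.

**Condition 2.** Call a user *regular* at time $t$ if $T/2\le k_u\le K$ throughout $[t,t+T]$. If a light, pure, regular user clicks on $j$, it stays simple until that click expires or it makes another foreign click. So each holder of $j$ that is not simple has in its window a click of one of three kinds:

- a click on $j$ made while not light and pure;
- a foreign click made as a simple holder of $j$;
- a click on $j$ made while light and pure but not regular.

The first two kinds have total rate $\lesssim\theta M^{-2\eta}N$, by Eq. (C2) and the bound on $p$.

For the third kind, consider an interval of length $T+1$. Each user is irregular somewhere in it with probability at most $e^{-\varepsilon T}$, independently of the others. For small $\eta$, Chernoff's bound leaves at most $M^{-2\eta}N$ such users, and each rings at most $2K+2$ times while light. Condition on all the clocks. By Eq. (C1), each of these rings gives a click of the third kind with conditional probability at most $\theta$. Their number is thus dominated by a binomial variable with mean $\lesssim\theta M^{-2\eta}N$.

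All three means are far below $\theta M^{-\eta}N$, so Chernoff's bound applies.

**Condition 3.** Give each ring an independent uniform mark in $[0,1]$, and let the click fall on item 1 exactly when the mark is at most $\rho_{u1}$. Suppose $u$ is an outsider at some time in $[t,t+1]$, no later than the stopping time. Put $t_-=t-T-K/\lambda$. Discard two negligible events: that $u$ is heavy somewhere in $[t_-,t+1]$, and that no ring in $[t_-,t-T]$ has mark at most $\lambda$.

The last click of $u$ on item 1 then occurred at some $t'\in[t_-,t+1-T]$. No ring in $(t',t'+T)$ has mark at most $1-p$, and no ring in $(t'+T,t]$ has mark at most $\lambda$. The probability that a ring $t'$ with these properties exists is at most

$$
\int_{t_-}^{t+1-T}e^{-(1-p)T}e^{-\lambda(t-t'-T)_+}\,dt'\le2f(1+1/\lambda)\lesssim\psi .
$$

This event and the two discarded ones depend only on the marked clock of $u$. The number of outsiders is therefore dominated by a binomial variable with mean $\lesssim\psi N$, and Chernoff's bound applies again.

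Every threshold used above is at least $N/M^C$, which gives persistence. ∎

## Appendix D: The exact threshold

We prove Theorem 3 for the mean-field user. By uniqueness, its law is invariant under permutations of the foreign items. In particular, if a symmetric class of light users has probability $q$, those in it who hold a given foreign item have probability at most $Kq/(M-1)$.

We use the following quantities:

- $m(t)$, the probability of being a member;
- $b(t)$, the probability of being a member who holds a foreign item;
- $p(t)$, the maximum of $1-\rho_1(c,\mu_t)$ over light members $c$;
- $J(t)=\mathbb E[\rho_1;\text{outsider}]$, the rate of entries into membership;
- $L(t)$, the rate of exits, so that $m'=J-L$.

At negative times $x=1$, $p=0$ and $J=f$. On $[0,\infty)$ the functions $p$ and $J$ are continuous, because $\mu_t$ is continuous in total variation. Up to a negligible error, $m-p\le x\le m+J$.

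### 1. Members rarely click on foreign items

**Lemma 2.** *Fix $m_0>0$ and let $\xi$ be polynomially small. Suppose $m(t)\ge m_0$ and $\int_{t-T}^tJ\le\xi$ for $0\le t\le t_*$. Then on this interval*

$$
p,\ b\lesssim\zeta:=\xi+M^{1-\beta}+M^{-\alpha/2},\qquad L(t)=f\,\big(x(t-T)+o(1)\big).
$$

*Proof.* Let $\bar p$ be the supremum of $p$ before time $t$. A member who has not entered during $(t-T,t]$ made all the clicks in its window as a member. Given the clock and the earlier choices, each click made as a light member is foreign with probability at most $\bar p$. With no foreign click, $1-\phi_1\le CM^{1-\beta}$. With exactly one, $1-\phi_1\le Ck^{-\beta}$. Up to negligible terms, therefore, $b\le\xi+T\bar p$ and

$$
F:=\mathbb E[1-\phi_1;\text{member}]\le\xi+CM^{1-\beta}+C\bar p\,\mathbb E[k^{1-\beta};k\ge2]+T^2\bar p^2 .
$$

The last expectation tends to zero, since $k$ is Poisson with mean $T$ and $\beta>1$.

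Consider a light member, and put $y=r_1/\|r\|_2\gtrsim1$. Its similarity with a pure user is at least $y/2$. Its similarity with a light member sharing none of its foreign items is at most $2y$. All other advisers have total weight $\lesssim w+M^{-\alpha}+M^{-1}\lesssim M^{-\alpha/2}$. As long as $b\le m_0/2$, the factors $y^\alpha$ cancel in the main term and we obtain

$$
p(t)\le CF+(\ln M)^CM^{-\alpha/2}\le\big(o(1)+CT^2\bar p\big)\bar p+(\ln M)^{C'}\zeta .
$$

So $p$ starts below $2(\ln M)^{C'}\zeta$ and cannot reach that value for a first time. This bounds both $p$ and $b$.

An exit at time $t$ means a click on item 1 at time $t-T$ and none since. Given the former, the latter has probability at least $f$. It has probability at most $\mathbb E\bar p^{\,k}=fe^{T\bar p}$ plus a negligible term. ∎

### 2. Decay for $\kappa<\kappa_c$

Take $m_0=e^{-\tau}/2$. Work up to time $\tau M^\kappa$, for as long as $J\le f$ and $m\ge m_0$. Lemma 2 with $\xi=fT$ gives $b\lesssim f+M^{1-\beta}$.

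For a light outsider, members have weight $\lesssim M^{-\alpha}+b/M$, while the total weight is at least $w$. Idle users contribute $\lesssim M^{-\alpha/2}$ to $J$, and advisers who are not members contribute at most $1/M$. Both of these are $\lesssim M^{-\alpha}/w$. Hence

$$
\frac Jf\lesssim\frac{M^{-\alpha}+b/M}{wf}\lesssim M^{2\kappa-\alpha/2}+M^{\kappa+\alpha/2-1}+M^{2\kappa+\alpha/2-\beta}.
$$

All three exponents are negative, so $J=o(f)$. Lemma 2 now gives $x=m+o(1)$ and $m'=-f(m+o(1))$, because $m$ changes by $O(fT)$ over a window. Thus $m(t)=e^{-ft}+o(1)$, and neither stopping condition is met. This proves part (a). ∎

### 3. Survival for $\kappa>\kappa_c$

Take a small $\eta\in(0,\kappa)$, and suppose that $1-m$ reaches $M^{-\eta}$ for the first time at $t_*$. Since $J\le1-m$, Lemma 2 applies up to $t_*$ with $\xi=TM^{-\eta}$. So $p$ is polynomially small and $L\le2f$. It suffices to derive a contradiction, since part (b) then follows from the bound $m-p$ on $x$.

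The bound on $L$ forces $t_*\ge M^{\kappa-\eta}/4$. Put $t_0=t_*-\ln^3M$, and call light outsiders *strays*. On $[t_0,t_*]$ the strays have probability at least $M^{-\eta}/3$. Since $m(t_*)\le m(t_0)$,

$$
\int_{t_0}^{t_*}J\le\int_{t_0}^{t_*}L\lesssim f. \tag{D1}
$$

Moreover $b\gtrsim M^{1-\beta}$ on this interval. Indeed, the user clicks on item 1 during $(t-2,t-1]$ with probability at least $1/2$. By Eq. (3), it then makes a foreign click during $(t-1,t]$ with probability $\gtrsim M^{1-\beta}$.

Put $\gamma=\min\{\alpha,\beta\}$.

**Case $\gamma\le2-\alpha/2$.** Here $\kappa_c=\gamma/2-\alpha/4\ge\gamma-1$. For a stray, light members have weight $\gtrsim M^{-\alpha}+b/M\gtrsim M^{-\gamma}$. The other advisers have weight $\lesssim w+M^{-\alpha}+M^{-1}$. Therefore

$$
J\gtrsim M^{-\eta}\min\{1,\ M^{\kappa+\alpha/2-\gamma},\ M^{1-\gamma}\}.
$$

Each exponent inside the minimum exceeds $-\kappa$. For small $\eta$ this contradicts Eq. (D1).

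**Case $\gamma>2-\alpha/2$.** Here $\alpha>4/3$ and $\kappa>1-\alpha/2$. Take $\eta<\min\{\kappa+\alpha/2-1,\ \alpha-1\}$. We show that entries multiply, by a reproduction-number argument of the kind used for epidemics [9].

*Step 1: the probability of returning.* For a light user define $Y=\sum_{j\ne1}(c_j/\|r\|_2)^\alpha$, and put $Y=0$ for other users. Then $Y\asymp1$ whenever it is nonzero. Set

$$
S=\mathbb E[Y;\text{outsider}]\asymp M^{-\eta},\qquad S'=\mathbb E[Y;\text{member}],\qquad I=\mathbb E[Y\phi_1;\text{member}].
$$

By Eq. (3), $I\asymp S'\gtrsim M^{1-\beta}$.

Fix a stray $c$. Since $\alpha\ge1$, we have $(c\cdot c')^\alpha\ge\sum_j(c_jc'_j)^\alpha$. Symmetry then gives $V_1(c,\mu_t)\ge Y(c)I/(M-1)$.

Light advisers sharing exactly one item with $c$ have weight at most $(1+o(1))Y(c)(S+S')/(M-1)$. All other advisers have weight $\lesssim M^{-2}+w+M^{-\alpha}$, which is $o(Y(c)S/M)$ by the choice of $\eta$. So every stray has

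$$
\rho_1\ge\lambda:=\frac{I}{2(S+S')}.
$$

Put $h=\lambda S$. Then $J\gtrsim h$, so $\int_{t_0}^{t_*}h\lesssim f$. According to whether $S'\le S$ or not, at each time

$$
h\ge I/4\qquad\text{or}\qquad h\gtrsim M^{-\eta}. \tag{D2}
$$

*Step 2: the influence of a returning user.* Call a stray *steady* at time $t'$ if $T/2\le k\le2T$ and, for each $\ell\in[T^{1/3},T]$, at most $2\ell$ of its clicks expire within time $\ell$. These conditions depend only on the clock in $(t'-T,t']$. They are thus independent of being an outsider at $t'-T$. Allowing for exits since then, the strays that are not steady have probability at most

$$
M^{-\eta}e^{-\varepsilon T^{1/3}}+2fT .
$$

Hence the steady strays carry at least half of $S$.

Let a steady stray $c$ click on item 1 at time $t'$. Put $R=\|c\|_2\in[\sqrt{T/2},2T]$, and take $\ell\in[R/8,R/4]$. With probability at least $1/2$, the user makes between $\ell/2$ and $2\ell-1$ further clicks by time $t'+\ell$, all on item 1. Its count of item 1 then lies in $[R/16,R/2]$, and its rating vector has norm at most $2R$.

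At most $R/2$ old clicks have expired, and $\|c\|_\alpha\ge R$ because $\alpha\le2$. So the remaining foreign counts have $\ell^\alpha$ norm at least $\|c\|_\alpha/2$. Also, $\sum_jr_j^\beta$ is at most $(2R)^\beta$ for $\beta\ge2$, and at most $4R^2+2$ for $\beta\le2$. With $\beta'=\min\{\beta,2\}$, we conclude that at time $t'+\ell$

$$
Y\ge Y(c)/16,\qquad \phi_1\ge\varepsilon R^{\beta'-2}.
$$

Classifying members by the time of their last entry gives

$$
I(t)\ge I_0(t):=\int_{t_0}^th(t')\,g(t',t-t')\,dt',
$$

where

$$
g(t',\ell)=\frac{\varepsilon}{S(t')}\,\mathbb E\big[YR^{\beta'-2}\mathbf 1\{R/8\le\ell\le R/4\};\ \text{steady stray at }t'\big].
$$

This kernel is at most one and vanishes for $\ell>T$. For large $M$ it satisfies

$$
\int g(t',\ell)\,d\ell\ge\varepsilon T^{(\beta'-1)/2}\ge8 .
$$

*Step 3: growth.* We have $I_0\le\int_{t_0}^{t_*} h\lesssim f$, which is polynomially smaller than $M^{-\eta}$. Both alternatives in Eq. (D2) therefore give $h\ge I_0/4$. For $X(t)=\int_{t_0}^th$, Fubini's theorem yields $X(t+T)\ge2X(t)$ whenever $t+T\le t_*$.

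By Eq. (D2), $X(t_0+T)\ge M^{-C}$. The interval $[t_0,t_*]$ allows $\lfloor\ln^2M/\kappa\rfloor-1$ doublings, so $X(t_*)>1$. This contradicts $X(t_*)\lesssim f$ and proves part (b). ∎

## Appendix E: The last $W$ clicks

We prove Theorem 4 by balancing rare transitions, as in the theory of stochastic stability [10]. All users are light, and the constants in Eqs. (2) and (3) are $M^{o(1)}$.

A user *settles* if it is selected $W$ times in a row and repeats its latest item each time. It is its own adviser with probability at least $1/N$, and before the $j$th repetition it holds at least $j$ copies of the item. So settling has probability at least

$$
N^{-2W}\big(W!/(W+2)^W\big)^\beta=e^{-O(W)}=M^{-o(1)}.
$$

Settling adds no item to any window. We observe the stationary chain over $3NW$ steps, and we pad shorter paths with repetitions at a further cost $M^{-o(1)}$. For any function of the state, the expected positive and negative parts of its change are equal.

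**Consensus.** Let $Q$ be the number of distinct items held. Its expected increase is at most $M^{1-\beta+o(1)}$.

If $Q\ge2$, let everybody settle. If $Q$ has not yet dropped, choose two held items $i$ and $j$. One holder $u$ of $i$ copies $j$, which has probability at least $M^{-\alpha-o(1)}$. Since $W\ge2$, it still holds $i$. Each other holder of $i$ can then copy $j$ from $u$ with probability $M^{-o(1)}$. After these users settle, $i$ has disappeared. Hence

$$
\mathbb P(Q\ge2)\le M^{1+\alpha-\beta+o(1)},
$$

which tends to zero for $\beta>1+\alpha$.

**Polarization.** Join two users when they hold a common item, and let $\Gamma$ be the number of connected components. It decreases only when a user clicks on an item held in another component. This needs either an adviser in another component or an adviser who does not hold the item. The expected decrease is thus at most $M^{-\min\{\alpha,\beta\}+o(1)}$.

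If $\Gamma<N$, let everybody settle. If $\Gamma$ has not yet grown, two users hold the same item. Let one of them click on an item that nobody holds, and then settle. This increases $\Gamma$ and has probability at least $M^{1-\beta-o(1)}$. Hence

$$
\mathbb P(\Gamma<N)\le M^{\beta-1-\min\{\alpha,\beta\}+o(1)},
$$

which tends to zero for $\beta<1+\alpha$.

Finally, consider the states in which each user holds exactly one item. They are reached from any state with probability $M^{-o(1)}$, and left with probability at most $M^{o(1)}(M^{-\alpha}+M^{1-\beta})$. Their stationary probability therefore tends to one. ∎
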